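# The complexity of nested beliefs in extensive games with limited foresight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Turrini's Sight-Compatible Epistemic Solution, which is known to be computable in time $O((n\log n)^2)$ on balanced trees with $n$ histories. On such trees we compute it in time $O(n^{\log_2 3})$ if there are no ties. This exponent is optimal when beliefs are given by an oracle. Under the Strong Exponential Time Hypothesis it is also optimal for explicitly given games. With ties the optimal deterministic exponent in the oracle model is $2$, but a Las Vegas algorithm takes expected time $O(n^{1.933})$. For tie-free games on any finite tree we determine exactly how many beliefs must be inspected in the worst case. Without balance the problem is PSPACE-complete. Finally, we extend existence to infinite, finitely branching sights whose evaluations attain their maxima on closed sets.

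## 1 Introduction

A player who cannot search a game to its end has to predict opponents who cannot do so either. Their moves depend on their own predictions, so a single decision rests on a hierarchy of imagined searches. Turrini [14] made this precise with Epistemic Monte-Carlo Tree Games (EMTGs) and their Sight-Compatible Epistemic Solution (SCES). He showed constructively that a solution exists when sights are finite, and bounded the time of the construction by $O((n\log n)^2)$, where $n$ is the number of histories.

**The problem.** The proof of that bound uses $b^d\le n$, where $b$ is the branching factor and $d$ the depth. We call such trees *balanced*. It was not known whether the exponent can be lowered, nor whether balance is needed. Moreover, when players are indifferent, the algorithm of [14] need not return a solution in the sense of its definition (Example 2).

**Our contribution.** We obtain the following results.

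- On balanced trees, the output of Turrini's algorithm, which is the unique SCES when there are no ties, can be computed in time $O(n^{\log_2 3})=O(n^{1.585})$. With ties, the set of all SCESs can be computed in deterministic time $O(n^2)$ and in expected time $O(n^{1.933})$ (Theorem 5).
- For every finite tree, we give the exact worst-case number of belief queries needed to solve tie-free games on it, with no limit on the number of players. Randomisation saves at most a factor of three (Theorem 8). Hence the exponent $\log_2 3$ is optimal in the oracle model. With ties, deterministic algorithms need $\Omega(n^2)$ queries on complete binary trees (Theorem 9).
- The difficulty persists when the input only lists sights and samples, and beliefs are obtained by intersecting them. The exponent $\log_2 3$ is then optimal under the Strong Exponential Time Hypothesis (Theorem 12), and without balance the problem is PSPACE-complete (Theorem 13). Both results hold for tie-free games with one player, or with two players and zero-sum payoffs.
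- Solutions exist for infinite, finitely branching sights, provided evaluations attain their maxima on closed sets (Theorem 6).

In particular, the polynomial bound of [14] in terms of $n$ does not extend to all trees. For arbitrary trees it has to be read as a bound in the size of the full table of beliefs, which can be exponential in $n$.

**Related literature.** EMTGs extend the games with short sight of Grossi and Turrini [3] and are related to games with awareness [4]. Rampal [8] and Kroer and Sandholm [6] study other models of limited foresight, with different solution concepts.

The closest algorithmic work is the $M^*$ search of Carmel and Markovitch [1], which simulates a recursive opponent model and then evaluates only the predicted move. The ordered mode of our Algorithm 1 carries that recursion over to EMTGs. We claim no novelty for the recursion or for its $(b+1)^d$ cost on uniform trees. Our contribution is to prove it optimal for EMTGs and to handle ties.

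We also borrow several techniques: evaluating subtrees in random order [10, 11], sensitivity [7], the counting argument of Rivest and Vuillemin [9], reductions from satisfiability that list partial assignments [15], and transfinite elimination in infinite games [2].

**Paper structure.** Section "Games with nested beliefs" fixes the model. Section "Finding rational solutions" gives the algorithms and the existence theorem. Section "Limits on finding rational solutions" proves the lower bounds. Section "Conclusions and open directions" states what is left open.

## 2 Games with nested beliefs

We restate the model of [14], making explicit the non-degeneracy that its solution concept needs.

**Extensive games.** A game has a tree $H$ of histories with root $\varepsilon$, a player $t(h)$ at each non-terminal history, and payoffs $u_i$ on terminal histories. Children are ordered, and $H_v$ is the subtree rooted at $v$. A history of a tree is *inner* if it is not a leaf. Except in Section 3.2, $H$ is finite, with $n$ histories, depth $d$ and at most $b\ge2$ children per history.

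**Sights and beliefs.** Each non-terminal $h$ has a *sight* $s(h)$, which is a subtree of $H_h$ rooted at $h$. It also has a set $s^*(h)$ of *samples*, the terminal histories reached by the mover's Monte-Carlo explorations.

A *sequence* $q=(h_0,\dots,h_k)$ is a chain of non-terminal histories, each a strict prefix of the next. It stands for what the mover at $h_0$ believes that the mover at $h_1$ believes, and so on, about the mover at $h_k$. We write $\hat q=h_k$, and $qv$ for $q$ followed by $v$.

**Definition 1 (EMTG).** A *belief structure* gives each sequence $q$ a subtree $B_H(q)$ rooted at $\hat q$ and a set $B_P(q)$ of terminal histories. The leaves of $B_H(q)$ form its *frontier*, and $C(q)$ is the set of children of $\hat q$ in $B_H(q)$. Sequences of length one are *admissible*, and $qv$ is admissible if $q$ is admissible and $v\ne\hat q$ is inner in $B_H(q)$. For admissible sequences we require:

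- *Correctness:* $B_H(h)=s(h)$ and $B_P(h)=s^*(h)$.
- *Monotonicity:* $B_H(qv)\subseteq B_H(q)$ and $B_P(qv)\subseteq B_P(q)$.
- *Non-degeneracy:* $C(q)\neq\emptyset$, and every frontier history has a member of $B_P(q)$ at or below it.

The *evaluation* $e_q(g)$ of a frontier history $g$ is the average of $u_{t(\hat q)}$ over the members of $B_P(q)$ at or below $g$. An EMTG is a game with sights, samples and a belief structure.

**Solutions.** In [14] a player selects the best outcome among *all* those compatible with the deeper solutions. This matters when there are ties.

**Example 2 (A tie).** Everybody sees the whole game. Ann can take a payoff of $1$ or pass to Bob. Bob is indifferent between two endings, worth $0$ and $2$ to Ann. Both endings solve Bob's problem, so Ann passes. The algorithm of [14] stores only one move for Bob. If it stores the first ending, it makes Ann take $1$.

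The next definition merges the base and induction steps of the one in [14].

**Definition 3 (NBS and SCES).** Let $q$ be admissible. A profile on $B_H(q)$ is *consistent* if, at every inner $v\ne\hat q$, it makes the first move of some Nested Beliefs Solution of $qv$. It is a *Nested Beliefs Solution* (NBS) of $q$ if it is consistent and its outcome maximises $e_q$ among the outcomes of consistent profiles. A profile on $H$ is an *SCES* if at every non-terminal $h$ it makes the first move of some NBS of $(h)$.

For $v\neq\hat q$ in $B_H(q)$, define recursively

$$
V(q,v)=\begin{cases}e_q(v)&\text{if $v$ is on the frontier,}\\ \max_{c\in M(qv)}V(q,c)&\text{otherwise,}\end{cases}
\qquad M(q)=\operatorname*{argmax}_{c\in C(q)}V(q,c). \tag{1}
$$

**Lemma 4.** *The first moves of the NBSs of $q$ form the set $M(q)$. Hence the SCESs are exactly the profiles that choose from $M(h)$ at every $h$.*

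*Proof.* Use induction on the depth of $B_H(q)$. By the induction hypothesis, consistent profiles choose independently from $C(q)$ at $\hat q$ and from $M(qv)$ at every other inner $v$. So $V(q,v)$ is the best evaluation that a consistent profile reaches from $v$, and the best first moves are those in $M(q)$. ∎

A game is *tie-free* if $M(q)$ is a singleton for every admissible $q$. Replacing each $M(q)$ in (1) by its first element defines the *ordered solution*. This is what Algorithms 1–4 of [14] compute when they scan actions in order. In a tie-free game it is the unique SCES.

## 3 Finding rational solutions

### 3.1 Algorithms

We charge one step for an arithmetic operation, a comparison, or a membership test in $B_H(q)$ or $B_P(q)$. Histories and sequences are passed by pointer. Averaging over samples is included in the cost.

Algorithm 1 evaluates (1) on demand.

> **Algorithm 1.**
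>
> $\mathrm{Best}(q)$: If $\hat q$ has only one child in $H$, return that child. Otherwise compute $\mathrm{Val}(q,c)$ for all $c\in C(q)$ and return the maximisers. In *ordered mode*, return only the first maximiser.
>
> $\mathrm{Val}(q,v)$: If $v$ is on the frontier of $B_H(q)$, return $e_q(v)$. Otherwise return $\max\{\mathrm{Val}(q,c):c\in\mathrm{Best}(qv)\}$.

Ties are most expensive when $b=2$. For that case, Algorithm 2 replaces some exact values by threshold tests. $\mathrm{Value}(q,v)$ returns $V(q,v)$, and $\mathrm{Test}(q,v,U)$ returns the truth value of $V(q,v)\in U$, where $U$ is an open or closed upper half-line.

Both procedures answer directly on the frontier. If $C(qv)=\{c\}$, both pass on to $(q,c)$. In the remaining case write $\bar c$ for the sibling of $c$, and put
$$x_c=V(q,c),\qquad y_c=V(qv,c).$$
A comparison $y_c\ge y_{\bar c}$ or $y_c>y_{\bar c}$ is made with one Value call for $y_{\bar c}$ and one Test call for $y_c$.

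> **Algorithm 2.**
>
> $\mathrm{Value}(q,v)$: Compute both $x$-values and choose $c$ with $x_c\ge x_{\bar c}$. Return $x_c$ if $y_c\ge y_{\bar c}$, and $x_{\bar c}$ otherwise.
>
> $\mathrm{Test}(q,v,U)$:
> 1. Choose a child $c$ uniformly at random and test whether $x_c\in U$.
> 2. If $x_c\notin U$, then with probability $p=3/16$ test whether $x_{\bar c}\in U$, and return *false* if it is not.
> 3. If $x_c\in U$ and $y_c\ge y_{\bar c}$, return *true*. If $x_c\notin U$ and $y_c>y_{\bar c}$, return *false*.
> 4. Return whether $x_{\bar c}\in U$, reusing the test of step 2 if it was made.

**Theorem 5 (Running Time Theorem).** *Consider EMTGs with $b^d\le n$.*

*(a) The ordered solution can be computed at all histories in time $O(n^{\log_2 3})$. For fixed $b$ the time is $O(n^{\log_b(b+1)})$.*

*(b) All the sets $M(h)$, and so the set of all SCESs, can be computed in time $O(n^{1+\log_b2})$, which is at most $O(n^2)$.*

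*(c) All the sets $M(h)$ can be computed without error in expected time $O(n^{1.933})$.*

*Proof.* Algorithm 1 is correct by Lemma 4. Put $\tau=1$ in ordered mode and $\tau=b$ otherwise. Let $T_j$ bound the cost of Val at a history with at most $j$ levels below it. For a suitable absolute constant $K$, a frontier call costs at most $Kb^j$, and any other call costs at most $Kb+(b+\tau)T_{j-1}$. By induction,
$$T_j\le K\big(2(b+\tau)^j-1\big).$$
The same bound holds for Best at such a history. There are at most $b^{d-j}$ histories of depth $d-j$, so calling Best at all histories costs
$$O\Big(b^d\sum_{j\le d}(1+\tau/b)^j\Big).$$

For $\tau=1$ this is $O(n(3/2)^d)$, which is $O(n^{\log_23})$ because $2^d\le n$. For fixed $b$ it is also $O((b+1)^d)$. This proves (a). For $\tau=b$ it is $O(n2^d)$, and $2^d\le n^{\log_b2}$. This proves (b). It also proves (c) for $b\ge3$, as $1+\log_32<1.631$.

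Now let $b=2$. Value is correct by (1), and so are the answers of Test in steps 2 and 3. Suppose Test reaches step 4. If $x_c\in U$, then $M(qv)=\{\bar c\}$. If $x_c\notin U$, then $\bar c\in M(qv)$. In both cases $V(q,v)\in U$ exactly when $x_{\bar c}\in U$, so Test is correct.

Give weight $\alpha$ to a Value subcall and weight $\beta$ to a Test subcall. The subcalls of Value have total weight $3\alpha+\beta$. Those of Test have weight at most $\alpha+3\beta$ on every run. To bound their expected weight, we distinguish three exhaustive cases.

- *Neither $x$-value is in $U$.* With probability $p$ the weight is $2\beta$. The expectation is at most $\alpha+3\beta-p(\alpha+\beta)$.
- *Some $c\in M(qv)$ has $x_c\in U$.* Choosing that child gives weight $\alpha+2\beta$. The expectation is at most $\alpha+\frac52\beta$.
- *Exactly one $x$-value is in $U$, and its child is not in $M(qv)$.* Choosing the other child gives expected weight $\alpha+(2+p)\beta$. The expectation is at most $\alpha+\frac{5+p}2\beta$.

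Take $\alpha=11$, $\beta=9$ and $\lambda=42/11$. Then $3\alpha+\beta=\lambda\alpha$. The three bounds for Test are $34.25$, $33.5$ and $34.34375$, all less than $\lambda\beta$.

It follows by induction that, with at most $j$ levels below, Value and Test have expected cost at most $K(\alpha\lambda^j-1)$ and $K(\beta\lambda^j-1)$. Indeed, a branching call makes at least two subcalls, whose terms $-K$ pay for its own work. Single-child calls and frontier calls, the latter of cost at most $K2^j$, also satisfy these bounds.

Each $M(h)$ takes at most two Value calls. The total is $O(\sum_j2^{d-j}\lambda^j)=O(\lambda^d)$, and $\log_2\lambda<1.933$. ∎

### 3.2 Existence beyond finite sights

In this subsection $H$ and the trees $B_H(q)$ may be infinite. An *outcome* of $q$ is a maximal path from $\hat q$ in $B_H(q)$. We let $e_q$ be any real function on outcomes, which carry the product topology.

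Definition 3 is now a fixed-point condition. A *solution system* is a family of non-empty sets $M(q)\subseteq C(q)$, indexed by the admissible sequences, with the following property. Among the outcomes of $q$ that leave each inner $v\ne\hat q$ through $M(qv)$, those maximising $e_q$ have $M(q)$ as their set of first moves. A solution system yields NBSs satisfying Definition 3, and choosing from $M(h)$ at every $h$ gives an SCES.

**Theorem 6 (Existence Theorem).** *Suppose that every $B_H(q)$ is finitely branching and that every $e_q$ attains a maximum on each non-empty closed set of outcomes. Then a solution system exists, and hence so does an SCES.*

The hypothesis holds for finite sights, which is the case treated in [14]. For finitely branching sights it also holds whenever the evaluations are upper semicontinuous or take finitely many values.

*Proof.* Given non-empty sets $m_v\subseteq C(qv)$, the outcomes of $q$ that respect them form a non-empty closed set. Let $\Phi_q((m_v)_v)$ be the set of first moves of its best members. This set is non-empty.

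Let $P_0(q)$ be the finite collection of all non-empty subsets of $C(q)$. Define
$$P_{\xi+1}(q)=\Phi_q\Big[\prod_vP_\xi(qv)\Big],$$
where the brackets denote the image, and take intersections at limit ordinals. The operation is monotone, so the collections decrease. They remain non-empty: at successor stages each is the image of a non-empty product, and at limit stages each is a decreasing intersection of finite non-empty sets. They therefore stabilise at non-empty collections with $P(q)=\Phi_q[\prod_vP(qv)]$.

Choose $M(h)\in P(h)$ for each $h$. Once $M(q)\in P(q)$ is chosen, choose sets $M(qv)\in P(qv)$ that $\Phi_q$ maps to $M(q)$. Every sequence of length at least two extends exactly one sequence by one history, so these choices never conflict. Induction on length produces a solution system. ∎

## 4 Limits on finding rational solutions

### 4.1 Beliefs that have to be inspected

Here an algorithm is given the tree, the turns and the payoffs. A *query* names a sequence $q$ and returns $B_H(q)$ and $B_P(q)$. The answer is unconstrained if $q$ is not admissible. The task is to output the outcome of some SCES.

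In a tie-free game, the *path predicted by $q$ from $v$* follows $M(qw)$ at each history $w$ until it meets the frontier of $B_H(q)$. We also allow the empty sequence $\emptyset$, whose predicted path is the actual play. Suppose some edges of the tree are *marked*, and let $A(q,v)$ be the statement that this path uses a marked edge.

Let $v$ have $k\ge2$ children, one of which is distinguished as $v^*$. Mark the edges from $v$ to all the other children. Let $\ell$ be a leaf at or below the $i$-th child $c$, where $0\le i<k$. The *relay evaluation* $f_v(\ell)$ is $i/k$ plus the following entry.

| | no marked edge from $c$ to $\ell$ | some marked edge from $c$ to $\ell$ |
|---|---|---|
| $c=v^*$ | 2 | 0 |
| $c\ne v^*$ | 1 | 3 |

The term $i/k$ rules out ties between children.

**Lemma 7.** *If $qv$ is admissible, sees all children of $v$, and evaluates its frontier by $f_v$, then*
$$A(q,v)\iff A(q,v^*)\ \vee\ \bigvee_{c\text{ child of }v}A(qv,c).$$

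*Proof.* By the table, $M(qv)=\{v^*\}$ exactly when every $A(qv,c)$ is false. In that case $A(q,v)$ is equivalent to $A(q,v^*)$. Otherwise the move at $v$ is itself marked. ∎

Define $W(v)=0$ if $v$ is terminal, and $W(v)=W(c)$ if $c$ is the only child of $v$. At the remaining, *branching*, histories put
$$W(v)=1+\sum_cW(c)+\max_cW(c).$$

**Theorem 8 (Query Theorem).** *Fix a finite tree $H$. The optimal worst-case number of queries of a deterministic algorithm for tie-free EMTGs on $H$, with any number of players, is exactly $W(\varepsilon)$. A randomised algorithm with error at most $1/3$ makes at least $W(\varepsilon)/3$ queries in expectation on some such game.*

*Proof.* For the upper bound, use Algorithm 1 in ordered mode, calling Best only along the play. At a branching $v$, the call $\mathrm{Val}(q,v)$ queries $qv$, calls $\mathrm{Val}(qv,c)$ for the visible children, and calls $\mathrm{Val}(q,c)$ for one child. By induction it makes at most $W(v)$ queries. The play from $v$ obeys the same recurrence.

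For the lower bound, let $v^*$ be a child maximising $W$ at each branching $v$, and mark all other edges leaving $v$. Use one player per depth, whose payoff below each of her branching histories $v$ is $f_v$. Her remaining payoffs are $0$. In the *base game*, every sequence $q$ sees all of $H_{\hat q}$ and samples all its terminal histories. By Lemma 7 and induction, every $A(q,v)$ is false in this game.

Define $R(q,v)=\emptyset$ for terminal $v$, and $R(q,v)=R(q,c)$ if $c$ is the only child. For branching $v$ put
$$R(q,v)=\{qv\}\ \cup\ R(q,v^*)\ \cup\ \bigcup_cR(qv,c).$$
This union is disjoint, so $|R(q,v)|=W(v)$.

For $\pi\in R(\emptyset,\varepsilon)$, let $S_\pi$ be the base game with one change: the subtree at $\hat\pi^*$ is deleted from $B_H(\pi)$ and $B_P(\pi)$. If $\pi$ has length one, this changes the corresponding sight and samples. Monotonicity still holds, because the admissible extensions of $\pi$ lie in subtrees that $\pi$ sees in full. All other oracle answers stay as they were, and $S_\pi$ is tie-free.

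We claim that $A(q,v)$ holds in $S_\pi$ whenever $\pi\in R(q,v)$. If $\pi=qv$, the move at $v$ is necessarily marked. Otherwise the claim follows by induction on the height of $v$, using Lemma 7 at branching histories. Thus $A(\emptyset,\varepsilon)$ holds, and $S_\pi$ has a different outcome from the base game.

The two games differ in one oracle answer. On the base game, a deterministic algorithm must therefore query every $\pi\in R(\emptyset,\varepsilon)$. A randomised algorithm must query each such $\pi$ with probability at least $2/3-1/3$. Summing over $\pi$ finishes the proof. ∎

On the complete $b$-ary tree, $W(\varepsilon)=((b+1)^d-1)/b$. So Theorem 5(a) is optimal for every fixed $b$, even against randomised algorithms.

For a general tree, let $\delta$ be the largest number of branching histories on a path. Then
$$2^\delta-1\le W(\varepsilon)\le n2^\delta.$$
The first inequality follows from $W(v)\ge1+2\max_cW(c)$ at branching histories. The second holds because the members of $R(\emptyset,\varepsilon)$ are chains of branching histories. Hence *polynomially many queries suffice for tie-free games on a family of trees if and only if $\delta=O(\log n)$.*

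We next show that Theorem 5(b) is optimal among deterministic algorithms.

**Theorem 9 (Ties).** *On the complete $b$-ary tree of depth $d\ge2$, a deterministic algorithm for EMTGs with ties needs at least $(2b)^{d-2}$ queries in the worst case, even with one player. For fixed $b$ this is $\Omega(n^{1+\log_b2})$.*

*Proof.* Name the actions $0,\dots,b-1$. A terminal history that begins with $0$ pays the number of its last action. Every other terminal history pays $1/2$.

All sequences see and sample everything below their last history, with one exception. A sequence $q$ that ends at depth $d-1$ in $H_{(0)}$ sees and samples only one child, given by a variable $a_q\in\{0,\dots,b-1\}$. Every assignment to these variables defines an EMTG.

Let $v\in H_{(0)}$ have $j\ge1$ levels below it. For $j=1$ we have $V(q,v)=a_{qv}$. For $j>1$,
$$V(q,v)=\max\{x_c:c\in\operatorname{argmax}_{c'} y_{c'}\},\qquad x_c=V(q,c),\quad y_c=V(qv,c).$$
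These $2b$ arguments use disjoint sets of variables, so $V(q,v)$ is a function of $(2b)^{j-1}$ variables.

Give the values $0,\dots,b-2$ weight $1$, and the value $b-1$ weight $1-b$. The weight of an assignment is the product of the weights of its values. Any subcube of assignments with a free variable then has total weight zero.

Let $F_j(a)$ and $\mu_j(a)$ be the total weights of the assignments with $V(q,v)\le a$ and $V(q,v)=a$, respectively. Fix the $y$-values. Unless they are all equal, some $x_c$ is unconstrained, and the contribution to $F_{j+1}(a)$ is zero. Hence
$$F_{j+1}(a)=\kappa_jF_j(a)^b,\qquad\text{where }\kappa_j=\sum_{a'}\mu_j(a')^b.$$

We claim that $F_j(a)=\theta_j(a+1)^{b^{j-1}}$ for $0\le a\le b-2$, with $\theta_j\ne0$. This holds for $j=1$. If it holds for $j$, then the numbers $\mu_j(a)/\theta_j$ with $a\le b-2$ are positive, and $\mu_j(b-1)/\theta_j$ is minus their sum. For even $b$ it follows that $\kappa_j>0$. For odd $b$ there are at least two of these positive numbers, so the $b$-th power of their sum exceeds the sum of their $b$-th powers. In both cases $\kappa_j\ne0$, and the claim holds for $j+1$.

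The root compares $V((\varepsilon),(0))$ with $1/2$. So every SCES opens with action $0$ if this value is positive, and none does if it is zero. Fix all variables other than the $(2b)^{d-2}$ of which this value is a function. The assignments with value zero have total weight $F_{d-1}(0)\ne0$.

A query reveals at most one variable. An algorithm that always makes fewer than $(2b)^{d-2}$ queries would partition these assignments into subcubes of weight zero, a contradiction. ∎

### 4.2 Truthful beliefs

The oracle bounds allow a separate belief for every sequence. We now remove that freedom. Call beliefs *truthful* if
$$B_H(h_0,\dots,h_k)=\bigcap_is(h_i),\qquad B_P(h_0,\dots,h_k)=\bigcap_is^*(h_i).$$
Each player then knows the sights and samples of the others, as far as her own extend. Correctness and monotonicity are automatic, and we consider only non-degenerate games.

An *explicit game* lists the tree, turns, rational payoffs, sights and samples, and has truthful beliefs. Its description has $O(nd)$ entries, and after tabulation a membership test takes $O(d)$ steps. On balanced trees, the bounds of Theorem 5 therefore hold for explicit games with an extra factor $\log n$.

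Our reductions are described by *blueprints*. A blueprint is a finite tree $T$ in which each inner $v$ has a rational function $f_v$ on the leaves below it, and a set $X_v$ of those leaves that are *hidden* from it. Every inner history must have a child that lies in no $X_v$.

**Lemma 10.** *Let $T$ be a blueprint of depth $D\ge1$. Let $H\supseteq T$ be a finite tree with at least $D$ terminal histories at or below each leaf of $T$, and assign its turns arbitrarily to two players. There is a zero-sum explicit game on $H$ in which every chain $q$ of inner histories of $T$ is admissible, with*
$$B_H(q)=T_{\hat q}\setminus\bigcup_{h\in q}X_h\qquad\text{and}\qquad e_q=f_{\hat q}\text{ on the frontier}.$$
*Every other admissible sequence sees only one move.*

*Proof.* Choose terminal histories $z_0,\dots,z_{D-1}$ for each leaf $\ell$ of $T$. If $\ell$ has a proper ancestor $v$ of depth $j$, let $\phi_j=f_v(\ell)$ when player 1 moves at $v$, and $\phi_j=-f_v(\ell)$ when player 2 does. For the other $j\le D$ let $\phi_j=0$. Put
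$$u_1(z_j)=(D-j)\phi_j-(D-j-1)\phi_{j+1}.$$
Let $u_1$ be zero elsewhere, and let $u_2=-u_1$. The sum telescopes, so the average of $u_1$ over $z_j,\dots,z_{D-1}$ is $\phi_j$.

An inner history $v$ of $T$ at depth $j$ has sight $T_v\setminus X_v$. It samples $z_j,\dots,z_{D-1}$ for each leaf in this sight. The frontier of a chain $q$ consists of the leaves below $\hat q$ that are hidden from none of its members. At such a leaf the sample sets decrease with depth, so their intersection is the sample set of $\hat q$. This gives $e_q=f_{\hat q}$.

Every other non-terminal history sees only its first child, and samples one terminal history at or below that child. ∎

Giving all turns to player 1 yields a one-player game. The next lemma lets a decision compute a function of the sequence through which it is viewed.

**Lemma 11.** *Let $\psi$ be a formula of depth $\Delta$, built from literals by binary $\vee$ and $\wedge$. Attach each of its variables to a proper ancestor of a history $g$. There is a binary blueprint below $g$ of depth $\Delta+1$, with some leaves hidden from those ancestors, that has the following property. For each chain $q$ of proper ancestors of $g$, set a variable true exactly when its history is in $q$. Then $M(qg)=\{g1\}$ if $\psi$ is true, and $M(qg)=\{g0\}$ otherwise. No ties occur in this blueprint.*

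*Proof.* Use induction on $\psi$. For a positive literal, $g0$ and $g1$ are leaves worth $1$ and $0$, and $g0$ is hidden from the history attached to the variable. For a negative literal, exchange $g0$ and $g1$.

For a connective, place the blueprints of the two subformulas at $g0$ and $g1$. Let $f_g$ be constant below each grandchild, as follows.

| | $g00$ | $g01$ | $g10$ | $g11$ |
|---|---|---|---|---|
| $\vee$ | 2 | 0 | 1 | 3 |
| $\wedge$ | 3 | 1 | 0 | 2 |

No variable is attached to $g$. So the moves that $qg$ predicts at $g0$ and $g1$ are the truth values of the two subformulas. The table makes $g1$ better exactly when their disjunction, respectively conjunction, holds. The two values compared always have different parities. ∎

The Strong Exponential Time Hypothesis (SETH) [5] says that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$.

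**Theorem 12 (Optimality Theorem).** *Fix $b\ge2$ and $\eta>0$, and put $\gamma=\log_b(b+1)$. Under SETH, no deterministic algorithm computes the SCES outcome of tie-free explicit games on complete $b$-ary trees in time $O(n^{\gamma-\eta})$. This holds for one-player games, and for zero-sum games with two alternating players.*

*Proof.* Fix $k$, and let $\varphi$ be a $k$-CNF with $N$ variables and $O(N^k)$ clauses. Put
$$r=\lceil\log_2N\rceil,\qquad\rho=\lfloor r\log_2(b+1)\rfloor,\qquad L=r\lceil N/\rho\rceil.$$
Then $(b+1)^L=2^{(1+o(1))N}$.

Let $\Sigma=\{*,0,\dots,b-1\}$. Read a block of $r$ symbols as a number in base $b+1$ and reduce it modulo $2^\rho$. This maps $\Sigma^r$ onto $\{0,1\}^\rho$. Doing so block by block, and dropping surplus bits, gives a surjection $\omega$ from $\Sigma^L$ onto the assignments of $\varphi$.

*The blueprint.* Start with the complete $b$-ary tree of depth $L$. For a history $g=g_1\dots g_L$, attach a Boolean variable $\xi_i$ to its prefix of length $i-1$. Let $w(g,\xi)$ be the word whose $i$-th symbol is $g_i$ if $\xi_i$ is true, and $*$ otherwise. Put
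$$\psi_g(\xi)=\varphi\big(\omega(w(g,\xi))\big).$$
Each literal of $\varphi$ depends on at most $r$ of the $\xi_i$, so it has a disjunctive normal form of size polynomial in $N$. Hence $\psi_g$ has a formula of depth $O(\log N)$, constructible in polynomial time.

Place the blueprint of Lemma 11 for $\psi_g$ at $g$, and mark the edge from $g$ to $g1$. At each $v$ of depth less than $L$, let $v^*=v0$, mark the other edges leaving $v$, and use the relay evaluation. No further edges are marked.

This blueprint has depth $D=L+O(\log N)$. Apply Lemma 10 on the complete $b$-ary tree of depth $D+\lceil\log_bD\rceil$. The resulting game is tie-free. It has $n=b^L\cdot\mathrm{poly}(N)=2^{(1/\gamma+o(1))N}$ histories and can be written down in time $n\cdot\mathrm{poly}(N)$.

*Correctness.* Expand $A(\emptyset,\varepsilon)$ through $L$ levels using Lemma 7. Label the step from $(q,v)$ to $(q,v0)$ by $*$, and the step to $(qv,va)$ by $a$. The resulting disjunction has one term $A(q,g)$ for each word $w\in\Sigma^L$.

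For that term, the assignment $\xi$ determined by $q$ satisfies $w(g,\xi)=w$. By Lemma 11, the term is true exactly when $\omega(w)$ satisfies $\varphi$. As $\omega$ is onto, the SCES outcome uses a marked edge if and only if $\varphi$ is satisfiable.

An $O(n^{\gamma-\eta})$ algorithm would therefore solve $k$-SAT in time $2^{(\chi+o(1))N}$, where $\chi=\max\{1,\gamma-\eta\}/\gamma$. Since $\chi<1$ and $\chi$ does not depend on $k$, this contradicts SETH. ∎

The reduction is deterministic, so the randomised version of SETH excludes randomised algorithms as well.

**Theorem 13 (Unbalanced trees).** *Deciding whether some SCES of an explicit game opens with a given action is PSPACE-complete. Hardness holds for tie-free games on binary trees, with one player or with two alternating players and zero-sum payoffs.*

*Proof.* Algorithm 1 has recursion depth $O(d)$. Each call stores a sequence and at most $b$ averages of input payoffs, so it runs in polynomial space. Non-degeneracy can also be checked in polynomial space, by enumerating sequences.

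For hardness, we reduce from deciding the truth of
$$\forall x_1\exists x_2\cdots\forall x_{m-1}\exists x_m\ \psi,$$
where $m$ is even and $\psi$ is in conjunctive normal form. This problem is PSPACE-complete [12, 13].

Take a path $\varepsilon,a_1,b_1,\dots,a_m,b_m,g$. The root has *level* $0$, and $a_i$ and $b_i$ have level $i$. Give each history before $g$ a second child, a leaf called its *exit*. Hide the exit of $b_i$ from $a_i$. At $g$ place the blueprint of Lemma 11 for $\psi$, with $x_i$ attached to $a_i$.

A history of level $i<m$ values its own exit at $1$, the exits of level $i+1$ at $2$, and all other leaves at $0$. A history of level $m$ values its own exit at $1$, the leaves at or below $g1$ at $0$, and all other leaves at $2$. Attach a binary tree with $D$ leaves to each leaf of this blueprint, where $D$ is its depth, and apply Lemma 10. The game is tie-free and can be built in polynomial time.

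Consider $q=(\varepsilon,c_1,\dots,c_i)$ with each $c_j\in\{a_j,b_j\}$. It sees the exit of $\hat q$. Let $E(q)$ be the statement that it takes this exit. If $c_i=a_i$, then $qb_i$ cannot see the exit of $b_i$. So in every case, the path that $q$ predicts after declining its exit reaches the next level, or reaches $g$ when $i=m$.

For $i<m$, that path is worth $2$ if it exits at level $i+1$, and $0$ otherwise. Hence
$$E(q)\iff\neg\big(E(qa_{i+1})\vee E(qb_{i+1})\big).$$
For $i=m$, Lemma 11 shows that $E(q)$ holds exactly when $\psi$ is satisfied by the assignment in which $x_j$ is true if and only if $c_j=a_j$.

The root therefore exits if and only if $\neg\exists x_1\neg\exists x_2\cdots\neg\exists x_m\,\psi$. This is equivalent to the given formula. ∎

## 5 Conclusions and open directions

On balanced trees without ties, resolving nested beliefs has exponent $\log_2 3$. The lower bound is unconditional for oracles and holds under SETH for explicit games. Ties raise the deterministic oracle exponent to $2$. Without balance the problem is PSPACE-complete, even when all beliefs are truthful.

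We have not determined the randomised complexity in the presence of ties. On balanced trees, Theorems 5 and 8 place its oracle exponent between $\log_2 3$ and $1.933$. It would also be useful to know which restrictions on sights make truthful beliefs tractable on deep trees.
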